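# The Sample Complexity of Log-Domain Smoothing: A Sharp Threshold on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing the empirical score, which amounts to smoothing the empirical density in the log-domain, has been proposed as the mechanism by which diffusion models generalise along a data manifold. We determine how much data this mechanism needs for $N=\lambda^{d+o(d)}$ uniform samples from the unit sphere of $\mathbb R^d$. We ask only that the smoothed density recover the data distribution up to a dilation. For an explicit constant $\lambda_*\in[\sqrt{3/2},\,1.231]$, this is possible when $\lambda>\lambda_*$. When $\lambda<\lambda_*$ it is impossible for every stopping time and every convolution kernel, even one fitted to the training set. Isotropic Gaussian kernels are suboptimal: below $\lambda=\sqrt2$ they pass directly from memorisation to collapse. In contrast, the reverse diffusion driven by a smoothed score can generalise for every $\lambda>1$. It can remain asymptotically singular to the smoothed density under any subexponential amount of Langevin correction.

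## 1 Introduction: Smoothing, curvature and sample size

Diffusion models generate samples by reversing a noising process with an estimate of its score (Song et al., 2021). Given training data $S=\{x_i\}_{i=1}^N$, the empirical score matching loss is minimised by $\nabla\log\hat p_t$, where
$$\hat p_t=\frac1N\sum_{i=1}^N\mathcal N(x_i,tI)$$
and time is measured by the noise variance. This minimiser reproduces the training data, so any generalisation must come from regularisation.

Farghly et al. (2025) model regularisation by a smoothing kernel $k$, replacing the empirical score with $s^k(t,x)=\int\nabla\log\hat p_t(y)\,k_x(\mathrm dy)$. Call $k$ a *convolution kernel* if $k_x$ is the law of $x+\xi$, for one centred random vector $\xi$ of finite variance. At the stopping time $\epsilon$, the field $s^k$ is then the score of
$$\hat p^k_\epsilon(x)\propto\exp\big(\mathbb E_\xi\log\hat p_\epsilon(x+\xi)\big).\tag{1}$$
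They take (1) as a model of the sampler's output, since Langevin corrector steps converge to it.

Their Theorem 3.6 shows that (1) is close to a manifold-adapted counterpart when the normal scale $K$ of the kernel is small compared with the reach $\tau$ of the manifold. On a circle, they observe that increasing the bandwidth leads from memorisation, through generalisation, towards collapse. They leave open what happens when $K$ is comparable to $\tau$, and whether log-domain smoothing alone can generalise optimally.

We answer these questions for the high-dimensional version of their circle, in three parts:

1. We find the phase diagram of (1) for Gaussian kernels. The generalisation phase disappears at $N=2^{d/2}$.
2. We find the sharp sample threshold over *all* convolution kernels. It is strictly smaller, and mixtures of Gaussians at several scales attain it.
3. We show that the sampler has no such threshold. It can differ completely from (1) for every subexponential correction time.

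## 2 Log-domain smoothing raises the background and preserves the peaks

### 2.1 A high-dimensional circle experiment

Let $\mathcal M=\mathbb S^{d-1}\times\{0\}\subset\mathbb R^{2d}$. This manifold has reach $1$, and the extra coordinates prevent isotropic noise from imitating it. Let $\mu_r$ be the uniform measure on $r\mathcal M$, with $\mu_0=\delta_0$. The training points are independent samples from $\mu_1$. Throughout, $d\to\infty$ and
$$N^{1/d}\to\lambda\in(1,\infty),\qquad \rho:=\sqrt{1-\lambda^{-2}}.$$
The number $\rho$ is the limiting inner product between a fresh sample and its nearest training point.

**Definition.** A sequence of data-dependent measures $q$

- *memorises* if $\mathrm{TV}(q,\hat p_\epsilon)\to0$,
- *generalises at radius* $r>0$ if $W_1(q,\mu_r)\to0$,
- *collapses* if $W_1(q,\delta_0)\to0$.

The limits are in probability, and $W_1$ is the Wasserstein distance.

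Smoothing shrinks a sphere, so we accept any positive radius. This weak requirement makes the lower bounds stronger. Whenever we prove generalisation or collapse, we also show that $q$ is within $o(1)$ in total variation of a measure that does not depend on $S$.

The next assumption allows, for example, $\epsilon=d^{-2}$. Our lower bounds do not use it.

**Assumption A.** $\epsilon d\to0$ and $\log(1/\epsilon)=o(d)$.

### 2.2 The smoothed landscape has two branches

Write
$$L_t(y)=t\log\sum_ie^{\langle y,x_i\rangle/t},\qquad L(y)=L_0(y)=\max_i\langle y,x_i\rangle .$$
Since the training points have unit norm and $\xi$ is centred,
$$\hat p^k_t\propto e^{H_t/t},\qquad H_t(x)=F_t(x)-\tfrac12|x|^2,\qquad F_t(x)=\mathbb E_\xi L_t(x+\xi).\tag{2}$$
For small $\epsilon$, the measure (1) concentrates near the maximisers of $H:=H_0$. The following formula describes the effect of smoothing at all points simultaneously.

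**Proposition 1.** *Fix $\eta>0$, and let $Z$ be uniform on $\mathbb S^{d-1}$ or have law $\mathcal N(0,I_d/d)$. With probability tending to one, for all $y\in\mathbb R^d$ and $\kappa\ge0$,*
$$\Big|\mathbb E_ZL(y+\kappa Z)-\max\big\{L(y),\ \rho\sqrt{|y|^2+\kappa^2}\big\}\Big|\le\eta\,(|y|+\kappa).\tag{3}$$
*The upper bound on $\mathbb E_ZL(y+\kappa Z)$ also holds simultaneously for all nonempty subsets of $S$, with $L$ the maximum over the subset.*

The first branch is the unsmoothed landscape, so the peaks at the training points keep their height. The second is a rotation-invariant background that rises with $\kappa$. Memorisation ends when the background overtakes the peaks. Meanwhile the maximisers of the background move towards the origin, and generalisation requires the overtaking to happen before they arrive.

## 3 Sharp thresholds for log-domain smoothing

### 3.1 Warm-up: Gaussian kernels

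Let $\xi\sim\mathcal N(0,\kappa^2I/d)$. In the notation of Farghly et al., $\kappa-o(1)\le K/\tau\le\sqrt2\,\kappa$. Define
$$\kappa_{\rm m}=\begin{cases}1/\lambda,&\lambda\ge\sqrt2,\\ 1/(2\rho),&\lambda<\sqrt2.\end{cases}$$

**Theorem 2.** *Under Assumption A, for fixed $\kappa>0$, the measure $\hat p_\epsilon^k$*

1. *memorises if $\kappa<\kappa_{\rm m}$;*
2. *generalises at radius $\sqrt{\rho^2-\kappa^2}$ if $\kappa_{\rm m}<\kappa<\rho$;*
3. *collapses if $\kappa>\kappa_{\rm m}$ and $\kappa\ge\rho$.*

*The second range is nonempty exactly when $\lambda>\sqrt2$.*

In the first phase, smoothing has asymptotically no effect in total variation. A small bandwidth therefore does nothing until $N$ reaches about $\kappa^{-d}$. At $\kappa_{\rm m}$ the radius of the samples jumps from $1$ to $\sqrt{(1-2\lambda^{-2})_+}$.

### 3.2 The case of arbitrary kernels

Different kernels select different geometries, so a better kernel might avoid this threshold. The extent to which it can is governed by the function
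$$G_\lambda(u)=1+\frac{u^2}2-\max\Big\{\sqrt{1+u^2},\ \frac u\rho\Big\}$$
and its Mellin transform
$$J_\lambda(b)=\int_0^\infty G_\lambda(u)\,u^{-b-1}\,\mathrm du,\qquad 2<b<4.$$
The integral converges absolutely, since $G_\lambda(u)\sim u^4/8$ at zero and $G_\lambda(u)\sim u^2/2$ at infinity. It is strictly increasing in $\lambda$. Set
$$\lambda_*=\inf\{\lambda>1:\ J_\lambda(b)>0\text{ for all }b\in(2,4)\}.$$
We can now state the main result.

**Theorem 3.**

1. *Let $r>0$. If $\lambda<\lambda_*$, or if $r>1-\lambda^{-2}$, there is $c>0$ such that, with probability tending to one,*
$$W_1(\hat p^k_\epsilon,\mu_r)\ge c\quad\text{for all }\epsilon>0\text{ and all convolution kernels }k.$$
2. *Let $\lambda>\lambda_*$ and suppose Assumption A holds. For every sufficiently small $r>0$, there is a finite mixture $k$ of centred isotropic Gaussians, independent of $S$, for which $\hat p_\epsilon^k$ generalises at radius $r$.*
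3. *$\sqrt{3/2}\le\lambda_*\le1.231$.*

The first statement is uniform in the kernel. It covers anisotropic and heavy-tailed kernels of finite variance, including those chosen with full knowledge of $S$ and $\mathcal M$.

Its proof uses (3) with the roles reversed: the kernel perturbation is the arbitrary point $y$, and the generated sample supplies the random direction. Comparing generated samples with multiples of training points reduces any successful kernel to a nonzero measure $P$ on scales such that
$$\int R\,G_\lambda(w/R)\,P(\mathrm dR)\ge0\qquad\text{for all }w>0.\tag{4}$$
A single scale requires $G_\lambda\ge0$, which means $\lambda\ge\sqrt2$. With several scales, the positive part of one dilate of $G_\lambda$ can cover the negative part of another. The Mellin transform decides when this is possible.

### 3.3 The price of generalisation

Write $\delta=\lambda^{-2}=\lim N^{-2/d}$. By Theorem 3, whenever $\hat p^k_\epsilon$ generalises, its samples lie at limiting distance at least $\delta$ from $\mathcal M$. By Theorem 2, when $\delta<1/2$, Gaussian kernels approach the distance
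$$1-\sqrt{1-2\delta}=\delta+O(\delta^2).$$
Thus Gaussian kernels are optimal to first order when data are plentiful, although they need exponentially more data than necessary to begin generalising.

## 4 Revisiting the corrector: the sampler and its equilibrium

We describe predictor-corrector samplers by a continuous, piecewise $C^1$ noise schedule $t(u)$, $u\in[0,U]$, with $t(0)=T\ge1$, $t(U)=\epsilon$ and $-t\le\dot t\le0$. The sampler is
$$\mathrm dY_u=t\,s^k(t,Y_u)\,\mathrm du+\sqrt{2t+\dot t}\ \mathrm dB_u,\qquad Y_0\sim\mathcal N(0,TI).\tag{5}$$
Where $\dot t=-t$, this is the reverse SDE in logarithmic time. Where $\dot t=0$, it is the Langevin corrector. Let $q^k$ be the law of $Y_U$ given $S$.

**Theorem 4.**

1. *Let $\xi\sim\mathcal N(0,\kappa^2I/d)$ with $\kappa>0$ fixed. Suppose Assumption A holds and $U\le e^{o(d)}$. For every $\lambda>1$, the law $q^k$ generalises at radius $\sqrt{\rho^2-\kappa^2}$ if $\kappa<\rho$, and collapses otherwise. In particular,*
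$$\mathrm{TV}(q^k,\hat p^k_\epsilon)\to1\quad\text{in probability whenever }\kappa<\kappa_{\rm m}.$$
2. *No solution of (5) generalises at a radius larger than $\rho$, for any schedule and any kernels satisfying $\int y\,k_x(\mathrm dy)=x$. These kernels may depend on location, time and data.*

Gaussian kernels with small $\kappa$ therefore bring the sampler arbitrarily close to its optimal distance from $\mathcal M$, which is $1-\sqrt{1-\delta}\approx\delta/2$. No convolution kernel lets (1) generalise at this distance.

When $\kappa<\min\{\kappa_{\rm m},\rho\}$, the sampler generalises because it fails to equilibrate. The peaks at the training points carry almost all the mass of (1), but the sampler follows the background branch of (3) and does not find them.

## 5 Discussion

### 5.1 Related work

Scarvelis et al. (2025) introduced closed-form samplers with smoothed scores and showed that they produce barycentres of training points. That observation underlies Theorem 4(2). Chen (2025) analyses interpolation in a one-dimensional model. Gabriel et al. (2025) also study (1), and give KL upper bounds for the sampler on linear manifolds under a Gaussian approximation. Yao and Paulin (2026) illustrate the sensitivity of (1) to the bandwidth, and point out that it is the corrector's equilibrium and not in general the endpoint of the reverse diffusion. We know of no earlier sharp sample threshold for (1), or lower bound that holds over all convolution kernels.

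The regime $\log N\asymp d$ has been studied for the unsmoothed score by Biroli et al. (2024). Merger and Goldt (2026) and Hunt et al. (2026) study related memorisation transitions. The competition between one pattern and a random background in a log-sum-exp energy appears in Lucibello and Mézard (2024). Proposition 1 is a uniform version for the convolved energy, and its proof uses classical cap counting (Wyner, 1967). Cao et al. (2026) give different examples in which Langevin dynamics with an estimated score mixes superpolynomially slowly.

Two further ideas are borrowed. Lemma 9 is a continuous analogue of the positive-multiplier theorems of Poincaré and Pólya (see Pólya, 1928). Lemma 10 uses the instability of a random maximiser under perturbation, known as chaos (Chatterjee, 2014).

### 5.2 Limitations and further investigations

Our results concern one family of manifolds as $d\to\infty$, with exact convolutions and continuous-time sampling. They limit what general theorems can promise, and do not contradict the fixed-manifold bounds of Farghly et al. We do not treat the boundary cases $\lambda=\lambda_*$ and $\kappa=\kappa_{\rm m}$, and we only bound the best radius attainable above $\lambda_*$. Theorem 3 does not cover location-dependent kernels.

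### 5.3 Conclusion

On the sphere, the log-domain smoothed density needs $\lambda_*^{d+o(d)}$ samples to generalise, however its kernel is designed. The sampler driven by the smoothed score needs fewer. In high intrinsic dimension, a theory of score smoothing must therefore account for the sampling dynamics.

## A Notation and omitted details

Constants $c,C>0$ may depend on fixed parameters, but not on $d$, $S$ or the point under consideration. We write "w.h.p." for "with probability tending to one". From now on $Z$ is uniform on $\mathbb S^{d-1}$ and $g\sim\mathcal N(0,I_d/d)$.

**Reduction to $\mathbb R^d$.** The function $L_t$ depends only on the first $d$ coordinates. By (2), $\hat p^k_\epsilon$ is therefore the product of the corresponding measure on $\mathbb R^d$ and $\mathcal N(0,\epsilon I_d)$. In particular,
$$W_1(\hat p_\epsilon^k,\mu_r)\ge\sqrt{\epsilon d/2}.\tag{6}$$
For Gaussian kernels, $q^k$ has the same product form. When $\epsilon d\to0$ the second factor affects none of our claims, so we work in $\mathbb R^d$, except in Section D.3. The functions $L_t$ and $F_t$ are convex and $1$-Lipschitz, and
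$$0\le L_t-L\le t\log N,\qquad 0\le H_t-H\le t\log N.\tag{7}$$

**Caps.** The cap of level $q$ about a unit vector $\theta$ is $\{z\in\mathbb S^{d-1}:\langle\theta,z\rangle\ge q\}$. Denote its uniform measure by $\Psi(q)$. The variable $\langle\theta,Z\rangle$ has density proportional to $(1-q^2)^{(d-3)/2}$, so
$$\Psi(q)=(1-q^2)^{d/2}e^{o(d)}\qquad\text{for fixed }q\in[0,1).\tag{8}$$
Thus $N\Psi(q)$ is exponentially large for $q<\rho$ and exponentially small for $q>\rho$.

We also use the following inequality for unit vectors $z$, obtained by comparing squares:
$$\Big||y+\kappa z|-\sqrt{|y|^2+\kappa^2}\Big|\le2|\langle y,z\rangle|.\tag{9}$$

**Self-bounding functions.** Let $V\ge0$ be a function of independent variables, and let $V^{(i)}$ not depend on the $i$th variable. Suppose $0\le V-V^{(i)}\le\beta$ and $\sum_i(V-V^{(i)})\le V$. Then (Boucheron et al., 2013, Theorem 6.12)
$$\mathbb P(|V-\mathbb EV|\ge a)\le2\exp\Big(-\frac{a^2}{2\beta(\mathbb EV+a/3)}\Big).\tag{10}$$

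## B Lemmata

### B.1 Geometry of the training set

**Lemma 5.** *Fix $\eta\in(0,\rho)$ and $q\in[0,\rho]$. The following hold w.h.p.*

- *(a) $L(y)\ge(\rho-\eta)|y|$ for all $y$.*
- *(b) Every cap of level $q$ contains at most $e^{\eta d}\lambda^d(1-q^2)^{d/2}$ training points.*
- *(c) $N^{-1}\sum_i|\langle y,x_i\rangle|\le\eta|y|$ for all $y$.*
- *(d) $\langle x_i,x_j\rangle\le1-c_0$ for all $i\ne j$, where $c_0=c_0(\lambda)>0$.*

*Proof.* (a) Take an $\eta/2$-net of the sphere, of size $e^{O(d)}$. By (8), the cap of level $\rho-\eta/2$ about a net point contains no training point with probability at most $\exp(-e^{cd})$. Take a union bound.

(b) The case $q=0$ is immediate. Otherwise let $n\ge e^{\eta d}$ be the claimed bound, and take a $\zeta$-net. Every cap of level $q$ lies in a cap of level $q-\zeta$ about a net point. For small fixed $\zeta$ and large $d$, the number of training points in the latter is binomial with mean at most $n/6$. It exceeds $n$ with probability at most $2^{-n}$, and a union bound applies.

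(c) The matrix $N^{-1}\sum_ix_ix_i^\top$ has expected squared Frobenius norm at most $1/N+1/d$. Apply the Markov and Cauchy–Schwarz inequalities.

(d) By (8), $N^2\Psi(1-c_0)\to0$ for small $c_0$. ∎

### B.2 Proof of Proposition 1

We can couple $g=|g|Z$, with $\mathbb E|g-Z|\to0$. Since $L$ is $1$-Lipschitz, it suffices to treat $Z$. By homogeneity, assume $|y|+\kappa=1$. It is enough to obtain an error $O(\sqrt\eta)+o(1)$ for every small $\eta$.

Jensen's inequality gives $\mathbb EL(y+\kappa Z)\ge L(y)$. Lemma 5(a) and (9) give the other lower bound.

For the upper bound, fix $0=q_0<\dots<q_n=\rho$ with gaps at most $\eta$, and assume Lemma 5(b) at each $q_j$. Write $y=|y|\theta$ and $x_i=a_i\theta+v_i$, with $|\theta|=1$ and $v_i\perp\theta$. Partition the indices into
$$I_0=\{a_i<q_1\},\qquad I_j=\{q_j\le a_i<q_{j+1}\}\ \ (0<j<n),\qquad I_n=\{a_i\ge\rho\}.$$
Then $|I_j|\le e^{\eta d}\lambda^d(1-q_j^2)^{d/2}$, and $|v_i|\le\sqrt{1-q_j^2}$ for $i\in I_j$.

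Define $p_j\in(0,1)$ by $1-p_j^2=e^{-4\eta}\lambda^{-2}/(1-q_j^2)$. By (8), $|I_j|\Psi(p_j)\le e^{-\eta d+o(d)}$. Hence, outside a set of $Z$ of probability $o(1)$ uniformly in $y$, we have $|\langle Z,\theta\rangle|\le\eta$ and
$$\langle Z,v_i\rangle\le p_j\sqrt{1-q_j^2}\le\sqrt{\rho^2-q_j^2}+2\sqrt\eta\qquad\text{for all }j\text{ and }i\in I_j.$$
For $i\in I_j$ with $j<n$, Cauchy–Schwarz now gives
$$\langle y+\kappa Z,x_i\rangle\le|y|q_j+\kappa\sqrt{\rho^2-q_j^2}+4\sqrt\eta\le\rho\sqrt{|y|^2+\kappa^2}+4\sqrt\eta .$$
For $i\in I_n$ we get $\langle y+\kappa Z,x_i\rangle\le\langle y,x_i\rangle+4\sqrt\eta$. On the exceptional set, all these inner products are at most $1$. Maximising over any nonempty subset and taking expectations proves the claim. ∎

### B.3 Small stopping times

**Lemma 6.** *Suppose $\epsilon d\to0$ and let $Y\sim\hat p^k_\epsilon$. Uniformly over training sets and convolution kernels, $\max H-H(Y)\to0$ in probability and $\mathbb E|Y|^2=O(1)$.*

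*Proof.* By (7), it suffices to treat $\Delta=\max H_\epsilon-H_\epsilon$. Since $F_\epsilon$ is $1$-Lipschitz,
$$\Delta(x)\ge H_\epsilon(0)-H_\epsilon(x)\ge|x|^2/4-1.\tag{11}$$
At a maximiser $x^*$ we have $\nabla F_\epsilon(x^*)=x^*$, so convexity gives $\Delta(x)\le|x-x^*|^2/2$. Thus $\int e^{-\Delta/\epsilon}\ge(2\pi\epsilon)^{d/2}$.

If $\epsilon d\le1$ and $\Delta(x)\ge\eta$, then $\Delta(x)/\epsilon\ge\eta(1/\epsilon-d)+d(|x|^2/4-1)$. Integrating gives
$$\mathbb P(\Delta(Y)\ge\eta)\le\exp\Big(d\Big[-\frac\eta{\epsilon d}+1+\eta+\frac12\log\frac2{\epsilon d}\Big]\Big)\to0.$$
Finally, integration by parts gives $\mathbb E\langle Y,Y-\nabla F_\epsilon(Y)\rangle=\epsilon d$. Hence $\mathbb E|Y|^2\le\mathbb E|Y|+\epsilon d$. ∎

**Lemma 7.** *Suppose $\epsilon d\to0$, and let $\Gamma$ be $C$-Lipschitz with $\mathbb E\Gamma(g)\le-c$. For large $d$,*
$$\mathbb E\big[\epsilon\log(1+e^{\Gamma(g)/\epsilon})\big]\le e^{-c^2d/(2C^2)}.$$

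*Proof.* The integrand increases with $\epsilon$, so it is at most $\vartheta^{-1}e^{\vartheta\Gamma}$ whenever $0<\vartheta\le1/\epsilon$. Gaussian concentration gives $\mathbb Ee^{\vartheta\Gamma}\le\exp(-c\vartheta+C^2\vartheta^2/(2d))$. Take $\vartheta=cd/C^2$. ∎

### B.4 A criterion for generalisation

**Lemma 8.** *Suppose Assumption A holds. Let $\xi=\kappa g$, where $\kappa$ is independent of $g$ and has a fixed, finitely supported law on $(0,\infty)$. Suppose that*
$$\Phi(s)=\mathbb E_\kappa\max\big\{s,\ \rho\sqrt{s^2+\kappa^2}\big\}-s^2/2$$
*has a unique maximiser $r$ on $[0,\infty)$, and that $r<\rho\sqrt{r^2+\kappa^2}$ for every value of $\kappa$. Then there are deterministic rotation-invariant measures $\nu_d$ such that, in probability,*
$$\mathrm{TV}(\hat p^k_\epsilon,\nu_d)\to0\qquad\text{and}\qquad W_1(\hat p_\epsilon^k,\mu_r)\to0.$$

*Proof.* Since $L(x)\le|x|$, Proposition 1 gives $H(x)\le\Phi(|x|)+o(1)$ uniformly on bounded sets. It also gives $H(x)\ge\Phi(r)-o(1)$ when $|x|=r$. By Lemma 6 and (11), $\hat p_\epsilon^k$ puts mass tending to one on $\Omega=\{x:||x|-r|\le\zeta\}$, for every fixed $\zeta>0$.

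It remains to control the direction. Fix one value of $\kappa$. For small $\zeta$ there is a constant $h$ with
$$|x|+\zeta\le h\le\rho\sqrt{|x|^2+\kappa^2}-\zeta\qquad\text{on }\Omega.$$
For $x\in\Omega$, put $\alpha_i=\exp((\langle x+\kappa g,x_i\rangle-h)/\epsilon)$ and $\alpha=\sum_i\alpha_i$. Define
$$V_x=\mathbb E_g[\epsilon\log(1+\alpha)],\qquad V_x^{(i)}=\mathbb E_g[\epsilon\log(1+\alpha-\alpha_i)].$$
By concavity,
$$0\le\log(1+\alpha)-\log(1+\alpha-\alpha_i)\le\min\Big\{\log(1+\alpha_i),\ \frac{\alpha_i}\alpha\log(1+\alpha)\Big\}.$$
The first entry and Lemma 7 give $V_x-V_x^{(i)}\le\beta:=e^{-cd}$, for every training set. The second gives $\sum_i(V_x-V^{(i)}_x)\le V_x$. Also $V_x\le C$, so (10) yields
$$\mathbb P\big(|V_x-\mathbb E_SV_x|\ge\beta^{1/3}\big)\le2\exp(-c\beta^{-1/3}).$$
The map $x\mapsto V_x$ is $1$-Lipschitz, and $\Omega$ has a $\beta$-net of size $e^{O(d^2)}$. Hence w.h.p. $\sup_\Omega|V_x-\mathbb E_SV_x|\le3\beta^{1/3}$.

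Next, let $\Gamma(g)=h-L_\epsilon(x+\kappa g)$. By Proposition 1, w.h.p. $\mathbb E\Gamma\le-\zeta/2$ for all $x\in\Omega$. Lemma 7 then gives
$$0\le h+V_x-\mathbb E_gL_\epsilon(x+\kappa g)=\mathbb E_g\big[\epsilon\log(1+e^{\Gamma/\epsilon})\big]\le e^{-cd}.$$

The function $\mathbb E_SV_x$ is radial. Averaging over the finitely many values of $\kappa$, we obtain a deterministic radial function $\bar H$ with $\sup_\Omega|H_\epsilon-\bar H|\le e^{-cd}=o(\epsilon)$ w.h.p. The measure $\nu_d\propto e^{\bar H/\epsilon}\mathbf 1_\Omega$ therefore satisfies $\mathrm{TV}(\hat p_\epsilon^k,\nu_d)\to0$. Its radius tends to $r$ by the first paragraph. The moment bound in Lemma 6 gives convergence in $W_1$. ∎

### B.5 Positive combinations of dilates

**Lemma 9.** *If $J_\lambda>0$ on $(2,4)$, there are finitely many $P_j,R_j>0$ such that*
$$\sum_jP_j=1,\qquad\sum_jP_j\frac\rho{R_j}=1,\qquad \sum_jP_jR_j\,G_\lambda(w/R_j)>0\quad\text{for all }w>0.$$

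*Proof.* Let $\gamma(z)=e^{-3z}G_\lambda(e^z)$. Then $\gamma(z)\sim e^z/8$ at $-\infty$ and $\gamma(z)\sim e^{-z}/2$ at $+\infty$. Choose $A_0$ such that $\gamma>0$ outside $[-A_0,A_0]$. For $A\ge A_0+1$ and $a\in\mathbb R$, set
$$f_A(a)=\frac{\int\gamma_-(y)e^{ay}\,\mathrm dy}{\int_{-A}^A\gamma_+(y)e^{ay}\,\mathrm dy}.$$
This is continuous in $a$, tends to zero as $|a|\to\infty$, and is nonincreasing in $A$.

For every $a$, its limit as $A\to\infty$ is less than $1$. For $|a|<1$, this holds because $\int\gamma(y)e^{ay}\mathrm dy=J_\lambda(3-a)>0$. For $|a|\ge1$, the denominator diverges. The nested compact sets $\{f_A\ge1\}$ thus have empty intersection, so we may fix $A$ with $\max f_A<1$.

Choose $\sigma$ with $e^{-A^2/(2\sigma^2)}>\max f_A$, and let $\omega(y)=e^{-y^2/(2\sigma^2)}$. Then, for all $z$,
$$(\omega*\gamma)(z)=\omega(z)\int\gamma(y)\,e^{zy/\sigma^2}\omega(y)\,\mathrm dy>0 .$$

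We now discretise. The function $(z,y)\mapsto\cosh(z)\gamma(z-y)$ extends continuously to $[-\infty,\infty]\times\mathbb R$. It is positive at $z=\pm\infty$ and is bounded in absolute value by $Ce^{|y|}$. Hence $\cosh(z)(\omega*\gamma)(z)$ is bounded below by a positive constant, and finite Riemann sums in $y$ approximate it uniformly. We obtain $\omega_j>0$ and $y_j$ with $\sum_j\omega_j\gamma(z-y_j)>0$ for all $z$.

Finally, $R\,G_\lambda(w/R)=w^3R^{-2}\gamma(\log w-\log R)$. Take $R_j=e^{y_j}$ and probabilities $P_j\propto\omega_jR_j^2$. Multiplying all $R_j$ by one constant preserves positivity and gives the second normalisation. ∎

## C Proofs for the main results

### C.1 Proof of Theorem 2

The function $\rho\sqrt{s^2+\kappa^2}-s^2/2$ has the unique maximiser $r=\sqrt{(\rho^2-\kappa^2)_+}$ on $[0,\infty)$. Its maximum is
$$v(\kappa)=\begin{cases}(\rho^2+\kappa^2)/2,&\kappa\le\rho,\\ \rho\kappa,&\kappa\ge\rho.\end{cases}$$
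This is strictly increasing, and $v(\kappa_{\rm m})=1/2$. The other branch of $\Phi$ is $s-s^2/2\le1/2$. So if $\kappa>\kappa_{\rm m}$, both hypotheses of Lemma 8 hold, which proves (2) and (3).

Now let $\kappa<\kappa_{\rm m}$, so that $v(\kappa)<1/2$. We have
$$L(x)-|x|^2/2=\tfrac12-\tfrac12\operatorname{dist}(x,S)^2 .$$
Proposition 1, Lemma 6 and (11) show that $\hat p_\epsilon^k$ concentrates on $\bigcup_iB(x_i,\zeta)$ for every fixed $\zeta>0$. For small $\zeta$ these balls are disjoint, by Lemma 5(d).

Let $L^{(i)}_\epsilon$ be defined without $x_i$. By (7) and the subset statement in Proposition 1, uniformly in $i$ and $x\in B(x_i,\zeta)$,
$$\mathbb EL_\epsilon^{(i)}(x+\kappa g)\le\max\{1-c_0,\ \rho\sqrt{1+\kappa^2}\}+\zeta+o(1).$$
Here $\rho\sqrt{1+\kappa^2}\le v(\kappa)+1/2<1$. Hence, for small $\zeta$, the $2\kappa$-Lipschitz function
$$\Gamma(g)=L^{(i)}_\epsilon(x+\kappa g)-\langle x+\kappa g,x_i\rangle$$
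has mean at most $-c$. Lemma 7 gives
$$0\le F_\epsilon(x)-\langle x,x_i\rangle=\mathbb E\big[\epsilon\log(1+e^{\Gamma/\epsilon})\big]\le e^{-cd}=o(\epsilon).$$
Therefore, uniformly in $i$ and $x\in B(x_i,\zeta)$,
$$e^{H_\epsilon(x)/\epsilon}=(1+o(1))\,e^{1/(2\epsilon)}e^{-|x-x_i|^2/(2\epsilon)}.$$
Each $\mathcal N(x_i,\epsilon I_d)$ gives its ball the same mass, which tends to one. Thus $\mathrm{TV}(\hat p^k_\epsilon,\hat p_\epsilon)\to0$. ∎

### C.2 Proof of Theorem 3(1)

Choose $\eta_d\to0$ so slowly that (3) and Lemma 5(a),(c) hold w.h.p. with $\eta=\eta_d$. Call a training set with these properties *regular*.

If the conclusion fails, then along a subsequence of dimensions there are regular training sets, stopping times and kernels with $W_1(\hat p_\epsilon^k,\mu_r)\to0$. We show that this forces $r\le\rho^2=1-\lambda^{-2}$ and $\lambda\ge\lambda_*$. The training sets are now deterministic. By (6), $\epsilon d\to0$.

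**Step 1: comparison with training points.** Couple $Y\sim\hat p^k_\epsilon$ with $Z$ so that $\mathbb E|Y-rZ|\to0$. The function $H$ attains its maximum in the unit ball and is $(1+a)$-Lipschitz on $B(0,a)$. So $\max H-H(rZ)$ is bounded, and by Lemma 6 it tends to zero in probability. Thus, for each fixed $s\ge0$,
$$\frac1N\sum_iH(sx_i)\le\max H\le\mathbb E_ZH(rZ)+o(1).$$
Define
$$A_s(\xi)=\frac1N\sum_iL(\xi+sx_i),\qquad B(\xi)=\mathbb E_ZL(\xi+rZ).$$
The comparison reads
$$\mathbb E_\xi[A_s(\xi)-B(\xi)]\le\frac{s^2-r^2}2+o(1).\tag{12}$$

**Step 2: reduction to the length of $\xi$.** Let $M=\eta_d^{-1/2}$ and $R(\xi)=\sqrt{r^2+|\xi|^2}$. Call $\xi$ *active* if $|\xi|\le M$ and $L(\xi)\le\rho R(\xi)$. All error terms in this step are uniform in $\xi$.

We first show that inactive perturbations satisfy $A_s-B\ge-o(1)$. Choose $x_j$ attaining $L(\xi)$. Then $L(\xi+sx_i)\ge L(\xi)+s\langle x_i,x_j\rangle$, so Lemma 5(c) gives $A_s(\xi)\ge L(\xi)-o(1)$.

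If $\xi$ is inactive and $|\xi|\le M$, then (3) gives $B(\xi)\le L(\xi)+o(1)$, as required.

If $|\xi|>M$, put $a=|\xi|/M$ and $\xi'=\xi/a$. The function $\varphi(u)=\mathbb E_ZL(\xi+uZ)-L(\xi)$ is convex and vanishes at zero. Using homogeneity, then (3) and Lemma 5(a),
$$B(\xi)-L(\xi)=\varphi(r)\le\frac{\varphi(ar)}a=B(\xi')-L(\xi')\le\rho\sqrt{M^2+r^2}-(\rho-\eta_d)M+o(1)=o(1).$$
This proves the claim for inactive $\xi$.

For active $\xi$, (3) gives $B(\xi)\le\rho R(\xi)+o(1)$. Moreover,
$$L(\xi+sx_i)\ge\max\{s+\langle\xi,x_i\rangle,\ (\rho-\eta_d)|\xi+sx_i|\}.$$
Average over $i$, using (9) and Lemma 5(c). This gives $A_s(\xi)-B(\xi)\ge\phi_s(R(\xi))-o(1)$, where
$$\phi_s(R)=\max\big\{s,\ \rho\sqrt{R^2+s^2-r^2}\big\}-\rho R .$$

Let $P_d$ be the law of $R(\xi)$ restricted to the active event. It is a measure on $[r,\infty)$ of mass at most one. Pass to a vaguely convergent subsequence, with limit $P$. Each $\phi_s$ is continuous and vanishes at infinity, so (12) gives
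$$\int\phi_s\,\mathrm dP\le\frac{s^2-r^2}2\qquad\text{for all }s\ge0.\tag{13}$$

**Step 3: the radius.** At $s=r$, (13) says $\int(r-\rho R)_+\,\mathrm dP\le0$. Hence $R\ge r/\rho$ almost everywhere.

Dropping the first entry of the maximum in $\phi_s$ shows that
$$v\mapsto\int\rho\big(\sqrt{R^2+v}-R\big)\,\mathrm dP-\frac v2$$
is nonpositive on $[-r^2,\infty)$. It vanishes at $v=0$, so its derivative vanishes there:
$$\int\frac\rho R\,\mathrm dP=1.\tag{14}$$
Thus $P\ne0$ and $1\le\rho^2/r$.

**Step 4: the sample size.** For $w>0$, take $s=\sqrt{w^2+r^2}\ge w$ in (13). Using (14) to rewrite the right-hand side,
$$\int\Big[\max\big\{w,\ \rho\sqrt{R^2+w^2}\big\}-\rho R-\frac{\rho w^2}{2R}\Big]\mathrm dP\le0.$$
The integrand is $-\rho R\,G_\lambda(w/R)$, so (4) holds. Multiply (4) by $w^{-b-1}$ and integrate over $w$. Fubini's theorem applies because $R\ge r$, and gives
$$J_\lambda(b)\int R^{1-b}\,\mathrm dP\ge0\qquad\text{for all }b\in(2,4).$$
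Therefore $J_\lambda\ge0$. By strict monotonicity, $J_{\lambda'}>0$ for every $\lambda'>\lambda$. Hence $\lambda\ge\lambda_*$. ∎

### C.3 Proof of Theorem 3(2)

Since $\lambda>\lambda_*$, we have $J_\lambda>0$ on $(2,4)$. Take $P_j,R_j$ from Lemma 9. Put $s_0=\frac\rho2\min_jR_j$ and let $0<r\le s_0/2$. Let $\kappa=\sqrt{R_j^2-r^2}$ with probability $P_j$.

We verify the hypotheses of Lemma 8. First, $\rho\sqrt{r^2+\kappa^2}=\rho R_j>r$. Next, writing $v=s^2-r^2$ and using $\sum_jP_j\rho/R_j=1$,
$$\Phi(r)-\Phi(s)=\sum_jP_j\Big[\rho R_j+\frac{\rho v}{2R_j}-\max\Big\{s,\ \rho\sqrt{R_j^2+v}\Big\}\Big].$$

If $s\le s_0$, the second entry attains each maximum. By strict concavity of the square root, every bracket is then positive unless $s=r$.

If $s\ge s_0$, put $w=\sqrt v\ge s_0/2$. Since $s\le w+r$,
$$\Phi(r)-\Phi(s)\ge\rho\sum_jP_jR_j\,G_\lambda(w/R_j)-r.$$
The sum is continuous and positive in $w$, and tends to infinity with $w$. It therefore has a positive lower bound on $[s_0/2,\infty)$ that does not depend on $r$. So for small $r$, the unique maximiser of $\Phi$ is $r$, and Lemma 8 applies. ∎

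### C.4 Proof of Theorem 3(3)

The two entries of the maximum in $G_\lambda$ agree at $u_0=\sqrt{\lambda^2-1}=\rho\lambda$. Direct integration gives
$$u_0^b\int_{u_0}^\infty G_\lambda(u)u^{-b-1}\mathrm du=\frac1b+\frac{\lambda^2-1}{2(b-2)}-\frac\lambda{b-1}.\tag{15}$$
On $(0,u_0)$, an antiderivative of $G_\lambda(u)u^{-4}$ is $\big((1+u^2)^{3/2}-1-\frac32u^2\big)/(3u^3)$, which vanishes at zero. Therefore
$$J_\lambda(3)=\frac{\lambda(2\lambda^2-3)}{6u_0^3},$$
and $\lambda_*\ge\sqrt{3/2}$.

For the upper bound, put $a=\lambda-1$. On $(0,u_0]$ the ratio $G_\lambda(u)/u^4=\frac12(1+\sqrt{1+u^2})^{-2}$ decreases, so $G_\lambda(u)\ge\frac{a^2}2(u/u_0)^4$ there. Adding the resulting term $a^2/(2(4-b))$ to (15) gives
$$u_0^bJ_\lambda(b)\ge\frac{(1-a+a^2)b^2-(6-4a+a^2)b+8}{b(b-1)(b-2)(4-b)}.$$
At $a=0.231$, the numerator has discriminant $5.129361^2-32\cdot0.822361<-0.005$. It is therefore positive for every $b$, and $\lambda_*\le1.231$. ∎

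## D Proof of Theorem 4

Let $p_i(y)=e^{\langle y,x_i\rangle/t}/\sum_je^{\langle y,x_j\rangle/t}$. For a kernel with $\int y\,k_x(\mathrm dy)=x$,
$$t\,s^k(t,x)=m_t(x)-x,\qquad m_t(x)=\int\sum_ip_i(y)x_i\,k_x(\mathrm dy)\in\operatorname{conv}S .$$
Variation of constants in (5) gives
$$Y_u=\int_0^ue^{-(u-u')}m_{t(u')}(Y_{u'})\,\mathrm du'+\Xi_u,\qquad\Xi_u\sim\mathcal N(0,t(u)I),\tag{16}$$
where $\Xi$ solves (5) with $m=0$.

In Sections D.1 and D.2 the kernel is Gaussian. Let $\bar m_t=\mathbb E_Sm_t$, and let $\bar Y$ solve (5) with $\bar m$ in place of $m$. This process is rotation-invariant and independent of $S$. It satisfies the analogue of (16), so $|\bar Y_u|\le1+|\Xi_u|$.

### D.1 The sampler forgets the training set

**Lemma 10.** *For large $d$, all $t>0$ and all $|x|\le1+2\sqrt{td}$, we have $\mathbb E_S|m_t(x)-\bar m_t(x)|^2\le e^{-cd}$.*

*Proof.* Deleting $x_i$ changes $\sum_jp_j(y)x_j$ by at most $2p_i(y)$. The Efron–Stein inequality therefore gives
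$$\mathbb E_S|m_t(x)-\bar m_t(x)|^2\le4\,\mathbb E\sum_ip_i(y)p_i(y'),$$
where $y=x+\xi$ and $y'=x+\xi'$ use independent perturbations. The sum is at most one, so we may discard events of probability $e^{-cd}$. We may thus assume that $|\xi|,|\xi'|\le2\kappa$, and that the component of $\xi'$ orthogonal to $x$ and $\xi$ has norm at least $\kappa/2$.

Suppose $td\ge C_0$, for a sufficiently large constant $C_0$. Then $|y|/t\le\frac14\log N$, so $p_i(y)\le e^{2|y|/t}/N\le N^{-1/2}$ for every $i$. The sum is then at most $N^{-1/2}$.

Suppose instead $td\le C_0$. Then $|y'|\le C$, so the angle between $y$ and $y'$ lies in $[\phi,\pi-\phi]$ for a constant $\phi>0$. Choose $q<\rho$ with $q/\cos(\phi/2)>\rho$, and consider the caps of level $q$ about $y/|y|$ and $y'/|y'|$. Their intersection lies in the cap of level $q/\cos(\phi/2)$ about the bisector.

Let $n=N\Psi(q)\ge e^{cd}$. By (8) and the Chernoff bound, except with probability $e^{-cd}$, each cap contains at least $n/2$ training points and their intersection contains none. A point outside a cap has smaller weight than every point inside it, and hence weight at most $2/n$. Thus $\sum_ip_i(y)p_i(y')\le4/n$. ∎

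The process $\bar Y_u$ lies in the ball of Lemma 10 except with probability $e^{-cd}$, and $|m_t-\bar m_t|\le2$ everywhere. Since $2t+\dot t\ge\epsilon$, Girsanov's theorem gives
$$\mathbb E_S\,\mathrm{KL}\big(\operatorname{law}(\bar Y_U)\,\|\,q^k\big)\le\int_0^U\frac{\mathbb E|m_t(\bar Y_u)-\bar m_t(\bar Y_u)|^2}{2(2t+\dot t)}\,\mathrm du\le\frac{CU}\epsilon e^{-cd}\to0.$$
By Pinsker's inequality, $\mathrm{TV}(q^k,\operatorname{law}(\bar Y_U))\to0$ in probability. Both laws have bounded second moments by (16). It therefore suffices to prove that $|\bar Y_U|\to r:=\sqrt{(\rho^2-\kappa^2)_+}$ in probability.

### D.2 The limiting radius

**The averaged drift.** The field $\bar m_t$ is the gradient of the convex radial function $\mathbb E_SF_t$. Hence $\bar m_t(x)=a_t(|x|)\,x/|x|$ with $a_t\ge0$.

For a unit vector $\theta$, let $\ell_t(R)=\mathbb E_SL_t(R\theta)$ and $\rho_d=\mathbb E_SL(\theta)$. By (8), $\rho_d\to\rho$. Convexity and (7) give
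$$\rho_d-\frac{t\log N}R\le\frac{\ell_t(R)-\ell_t(0)}R\le\ell_t'(R)=\mathbb E_S\sum_ip_i(R\theta)\langle\theta,x_i\rangle\le\rho_d .$$
Now $\bar m_t(x)=\mathbb E[\ell_t'(|y|)\,y/|y|]$ with $y=x+\kappa g$, and $\mathbb E|y|^{-1}\le C$. Therefore, uniformly for $s\le3$,
$$a_t(s)-s=\psi(s)+O(td)+o(1),\qquad\psi(s)=s\Big(\frac\rho{\sqrt{s^2+\kappa^2}}-1\Big).\tag{17}$$

**The radial process.** Put $Q=|\bar Y|^2$ and $v=2t+\dot t\in[t,2t]$. For a one-dimensional Brownian motion $W$, Itô's formula gives
$$\mathrm dQ=\big[2\sqrt Q\,a_t(\sqrt Q)-2Q+vd\big]\mathrm du+2\sqrt{vQ}\,\mathrm dW.$$
Fix a small $\zeta>0$ and then a much smaller $\eta>0$. Let $u_0$ be the first time at which $td=\eta$. Since $\dot t\ge-t$, we have $U-u_0\ge\log(\eta/(\epsilon d))\to\infty$.

We claim that $\sqrt\eta/2\le|\bar Y_{u_0}|\le2$ w.h.p. The upper bound follows from (16). For the lower bound, we use the one-dimensional comparison theorem on each smooth piece of the schedule (Karatzas and Shreve, 1991, Proposition 5.2.18). It says that solutions with a common $\frac12$-Hölder diffusion coefficient and ordered continuous drifts, one of them Lipschitz, remain ordered. Since $a_t\ge0$, the variable $Q_{u_0}$ stochastically dominates $|\Xi_{u_0}|^2$, which tends to $\eta$ in probability.

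After time $u_0$, (17) shows that for small $\eta$ and large $d$:

- the drift of $Q$ is at most $-c$ when $r+\zeta\le\sqrt Q\le3$;
- if $r>0$, the drift is at least $c$ when $\sqrt\eta/4\le\sqrt Q\le r-\zeta$.

For the second statement, note that on this band $\psi(s)\ge c_\zeta s\ge c_\zeta\sqrt\eta/4$, which dominates the error $O(\eta)$.

Consider either band, and let $M$ be the martingale part of $Q$ accumulated within it after $u_0$. Its quadratic variation grows at rate at most $C/d$. Fix a small $\beta<c/2$. Apply the exponential martingale inequality on each of at most $U+1=e^{o(d)}$ unit intervals. A union bound gives, w.h.p.,
$$|M_u-M_{u'}|\le\beta(1+|u-u'|)\qquad\text{for all }u,u'\in[u_0,U].$$
On this event, during any interval of length $\ell$ spent in the band, $Q$ moves at least $c\ell/2-\beta$ in the direction of the drift. It therefore leaves the band within a bounded time, and during a visit it never moves more than $\beta$ against the drift.

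Taking $\beta$ small, and using the bounds at $u_0$ together with $U-u_0\to\infty$, we obtain $\big||\bar Y_U|-r\big|\le2\zeta$ w.h.p. This proves generalisation or collapse as stated. If $\kappa<\kappa_{\rm m}$, Theorem 2 places $\hat p_\epsilon^k$ at radius $1>r$, so $\mathrm{TV}(q^k,\hat p^k_\epsilon)\to1$. This proves part (1).

### D.3 No kernel gives a larger radius

We return to $\mathbb R^{2d}$, and suppose $q^k$ generalises at radius $r$. By (16), $Y_U-\Xi_U\in\operatorname{conv}(S\cup\{0\})$. The last $d$ coordinates of $Y_U$ thus have law $\mathcal N(0,\epsilon I_d)$, which forces $\epsilon d\to0$.

Under any coupling of $Y_U$ with $Z\sim\mu_1$,
$$|rZ-Y_U|\ge\langle Z,rZ-Y_U\rangle\ge r-L(Z)_+-|\Xi_U|.$$
By (8) and a union bound, $\mathbb E_ZL(Z)_+\le\rho+o(1)$ for every training set. Hence
$$W_1(q^k,\mu_r)\ge r-\rho-\sqrt{2\epsilon d}-o(1),$$
so $r\le\rho$. ∎
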